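\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\operatorname{SD}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The optimal sample size for Monte Carlo\\
randomized approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2,\ldots$ be independent copies of a random variable whose standard
deviation is at most a known multiple $c$ of its mean $\mu$. How many are
needed to estimate $\mu$ to relative error $\epsilon$ with failure probability
at most $\delta$? Huber showed that $6.96(c/\epsilon)^2\ln(\delta^{-1})$
suffice to leading order, and later replaced $6.96$ by $2$, which is optimal in
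the limit $\epsilon\to0$. This paper finds the best constant for every $c$ and
$\epsilon$. A new estimate uses $\lceil I^{-1}\ln(3\delta^{-1})\rceil$ samples,
where $I=I(c,\epsilon)$ has a closed form, and the coefficient $I^{-1}$ cannot
be lowered. The next two terms of the optimal sample size are also found. When
$\epsilon$ is small given $c$, and $\delta$ is small given both, they determine
it to within one sample.
\end{abstract}

\section{Introduction}

Many randomized algorithms for counting and integration end with the same step.
The answer is the mean $\mu>0$ of a random variable $X$ that is expensive to
simulate, the analysis supplies a constant $c$ with $\sd(X)\le c\mu$, and $\mu$
must be estimated from independent, identically distributed (iid) copies
$X_1,\ldots,X_t$. Algorithms for the Ising partition function~\cite{js}, the
permanent~\cite{jsv} and the volume of a convex body~\cite{lv} are examples.

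Call $X$ \emph{admissible} if $\mu>0$ and $\sd(X)\le c\mu$. A possibly
randomized estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-randomized
approximation scheme}, or $(\epsilon,\delta)$-ras, if
\begin{equation}
\prob(|\hat\mu-\mu|>\epsilon\mu)\le\delta
\end{equation}
for all admissible $X$. Let $t^*=t^*(c,\epsilon,\delta)$ be the least sample
size, fixed in advance, at which one exists.

Huber~\cite{huber14} proved that $t^*$ is at most
$6.96(c/\epsilon)^2\ln(\delta^{-1})$ to leading order, and asked for the best
constant. Building on Catoni's estimator~\cite{catoni}, he later showed that it
tends to $2$ as $\epsilon\to0$~\cite{huber17}. Lee and Valiant~\cite{leev}
reach the same limit with an estimator that needs no variance bound. The
sharpest explicit result for this problem appears to be that
\begin{equation}\label{EQN:old}
\left\lceil 2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2\delta^{-1})\right\rceil
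\end{equation}
samples suffice when $X\ge0$~\cite{huber19}.

The closest work on exact constants is by van Parys and Zwart~\cite{vpz}. For
additive error $\Delta$ and variance at most $\sigma^2$, they prove that the
best exponential rate of the failure probability is the Hellinger exponent
$\frac12\ln(1+\Delta^2/\sigma^2)$. Their model consists of the translates of a
symmetric moment class. Relative error has no such symmetry, and the Hellinger
exponent turns out not to be optimal for it.

The answer is expressed through two coins. Set $A=\arctan(1/c)$,
$B=\arctan(\epsilon/c)$, and
\begin{equation}\label{EQN:pq}
p=\sin^2\frac{A-B}2,\qquad q=\sin^2\frac{A+B}2,\qquad
h=\logit q-\logit p,\qquad r=\frac1h\ln\frac{1-p}{1-q},
\end{equation}
where $\logit x=\ln(x/(1-x))$. The Chernoff information~\cite{chernoff} between
coins with biases $p$ and $q$ is
\begin{equation}\label{EQN:I}
I=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}.
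\end{equation}
For the lower order terms, put $\alpha=(\logit r-\logit p)/h$, $\beta=1-\alpha$,
and
\begin{equation}\label{EQN:K}
v=h^2r(1-r),\qquad
K=\alpha^\alpha\beta^\beta h
\left(1+\frac1{e^{\alpha h}-1}+\frac1{e^{\beta h}-1}\right).
\end{equation}

\begin{theorem}\label{THM:main}
Let $c>0$, $\epsilon,\delta\in(0,1)$ and $L=\ln(\delta^{-1})$.
\begin{enumerate}
\item[(a)] An explicit deterministic $(\epsilon,\delta)$-ras uses
$\lceil I^{-1}\ln(3\delta^{-1})\rceil$ samples. For $X\ge0$, the $3$ can be
replaced by $2$.
\item[(b)] There is an absolute constant $\epsilon_0>0$ such that, for all
$\epsilon\le\epsilon_0\min\{1,c\}$ and $\delta\le1/2$,
\[
t^*=I^{-1}\left(L-\tfrac12\ln L+O(1)\right),
\]
where the $O(1)$ is bounded by an absolute constant.
\item[(c)] Let
\[
N=I^{-1}\left(L-\tfrac12\ln L+\tfrac12\ln\frac{K^2I}{2\pi v}\right).
\]
For each fixed $c$ and $\epsilon$, as $\delta\to0$,
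\[
N-\omega-o(1)\le t^*\le N+1+o(1).
\]
Here $\omega=\omega(c,\epsilon)$ lies in $[0,h^2/(32I)]$, and
$\omega=O(\epsilon)$ as $\epsilon\to0$ with $c$ fixed. In particular, if
$\epsilon$ is small enough given $c$, and $\delta$ is small enough given $c$
and $\epsilon$, then $t^*$ is one of the two integers in $(N-1/2,N+3/2]$.
\end{enumerate}
Parts (b) and (c) remain true if $X$ is required to be nonnegative.
\end{theorem}

By (c), $t^*/\ln(\delta^{-1})\to I^{-1}$ for all $c$ and $\epsilon$.
Section~\ref{SEC:new} shows that
\begin{equation}\label{EQN:compare}
I^{-1}\le\frac2{\ln(1+\epsilon^2/c^2)}\le2c^2\epsilon^{-2}+1,
\end{equation}
so the coefficient in~\eqref{EQN:old} is improved for all parameter values.
At $c=1$ and $\epsilon=1/3$ it falls from $22.5$ to $18.74$. For fixed $c$, a
Taylor expansion gives $I^{-1}=2c^2\epsilon^{-2}+1-2c^2/9+O(\epsilon^2)$, where
$-2c^2/9$ is the gain over the Hellinger exponent. This can be slightly less
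than $2c^2\epsilon^{-2}$. The Gaussian lower bound in~\cite{huber17} should
therefore be read to leading order in $\epsilon$: it shifts a normal law of
fixed variance, which changes the relative standard deviation by a factor
$1+O(\epsilon)$.

\section{Estimating $\mu$}

\subsection{Catoni's estimate}

Catoni~\cite{catoni} estimates $\mu$ by a root $m$ of
$\sum_i\Psi(\lambda(X_i-m))$, where $\lambda>0$ and $\Psi$ is a nondecreasing
function with
\[
-\ln(1-x+x^2/2)\le\Psi(x)\le\ln(1+x+x^2/2).
\]
Since $e^{\Psi}$ and $e^{-\Psi}$ lie below quadratics, two moments are enough
for a Chernoff bound. Van Parys and Zwart~\cite{vpz} optimize the quadratics,
and observe that the resulting envelopes touch on the support of a hardest pair
of distributions. Building an estimate from a test for such a pair goes back to
P.~J.~Huber~\cite{pjhuber}.

The estimate below follows this plan with two changes. The two tails get
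different exponents, $\alpha$ and $\beta$. Also, the data are rescaled rather
than shifted. When samples can be negative, the sum is then not monotone in
$m$, and distant roots have to be ruled out.

\subsection{The new estimate}\label{SEC:new}

An $(\epsilon,\delta)$-ras must essentially distinguish mean $1-\epsilon$ from
mean $1+\epsilon$. For admissible $X$, write
\[
Z^-=(1-\epsilon)X/\mu,\qquad Z^+=(1+\epsilon)X/\mu.
\]
Nishiyama~\cite{nishiyama} showed that, for given means and variances, a range
of divergences including the Hellinger distance is minimized by two laws on the
same two points. This suggests the following example. Let
\[
k=1+c^2,\qquad d=\frac{2\epsilon}{\sin A\sin B}=2\sqrt{k(c^2+\epsilon^2)},
\qquad x_0=k-d/2,\qquad x_1=k+d/2.
\]
Then $x_0>0$, $p=1/2-(c^2+\epsilon)/d$ and $q=1/2-(c^2-\epsilon)/d$. The law on
$\{x_0,x_1\}$ with mass $p$ at $x_1$ has mean $1-\epsilon$ and standard
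deviation $c(1-\epsilon)$. The one with mass $q$ at $x_1$ has mean $1+\epsilon$
and standard deviation $c(1+\epsilon)$. Call these the \emph{extremal laws}.
Their log likelihood ratio takes the values
\[
\ell_0=\ln\frac{1-q}{1-p}=-rh,\qquad \ell_1=\ln\frac qp=(1-r)h.
\]

Direct integration gives
\begin{equation}\label{EQN:average}
r=\frac1h\int_{\logit p}^{\logit q}\frac{e^s}{1+e^s}\,ds,
\end{equation}
so $p<r<q$ and $\alpha,\beta\in(0,1)$. Let
$M=p^\beta q^\alpha+(1-p)^\beta(1-q)^\alpha$. The definition of $\alpha$ gives
\begin{equation}\label{EQN:tilt}
pe^{\alpha\ell_1}=qe^{-\beta\ell_1}=Mr,\qquad
(1-p)e^{\alpha\ell_0}=(1-q)e^{-\beta\ell_0}=M(1-r).
\end{equation}
Since $r\ell_1+(1-r)\ell_0=0$, it follows that $M=e^{-I}$, and
that~\eqref{EQN:I} also holds with $q$ in place of $p$. For the same reason,
$\alpha$ minimizes the convex function
$s\mapsto pe^{s\ell_1}+(1-p)e^{s\ell_0}$. Its value at $1/2$ is
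$\cos B=(1+\epsilon^2/c^2)^{-1/2}$. Together with $\ln(1+x)\ge2x/(2+x)$, this
proves~\eqref{EQN:compare}.

The next task is to extend the log likelihood ratio from two points to the
whole line. Write $y=(x-x_0)/d$ and
$s_\gamma=\sinh(\gamma h/2)/(\gamma\sinh(h/2))$, and define
\begin{align*}
U(x)&=e^{\alpha\ell_0}(1-y)^2+2s_\beta e^{\alpha(\ell_0+\ell_1)/2}y(1-y)
      +e^{\alpha\ell_1}y^2,\\
V(x)&=e^{-\beta\ell_0}(1-y)^2+2s_\alpha e^{-\beta(\ell_0+\ell_1)/2}y(1-y)
      +e^{-\beta\ell_1}y^2.
\end{align*}

\begin{lemma}\label{LEM:envelope}
The quadratics $U$ and $V$ are positive and strictly convex. The minimizer $a$
of $U$ and the minimizer $b$ of $V$ satisfy $a<x_0<x_1<b$. Moreover
\[
\psi_-:=-\beta^{-1}\ln V\ \le\ \psi_+:=\alpha^{-1}\ln U,
\]
with equality exactly at $x_0$ and $x_1$, where the values are $\ell_0$ and
$\ell_1$. For admissible $X$, $\mean[U(Z^-)]\le M$ and $\mean[V(Z^+)]\le M$.
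\end{lemma}

Set $\psi(x)=\psi_-(\min\{x,b\})$. By the lemma, $\psi$ is nondecreasing,
$\psi_-\le\psi\le\psi_+$, and $\psi<\psi_+$ off $\{x_0,x_1\}$. The new estimate
is
\begin{equation}\label{EQN:estimate}
\hat\mu=(1-\epsilon^2)\sup\Big\{m>0:\sum_{i=1}^n\psi(X_i/m)\ge0\Big\},
\end{equation}
with $\sup\emptyset=0$. It is finite because $\psi(0)<\ell_0<0$. For
nonnegative data the sum is monotone in $m$, and bisection applies. The next
lemma replaces monotonicity for data of either sign.

\begin{lemma}\label{LEM:chord}
Let $g(x)=\min\{x^2/b,b\}$. For all real $x$ and $\theta\in[0,1]$,
\begin{equation}\label{EQN:chord}
\psi(\theta x)\le\theta\psi(x)+(1-\theta)\psi(g(x)).
\end{equation}
There is an $M_1<M$, depending only on $c$ and $\epsilon$, such that
$\mean[e^{\alpha\psi(g(Z^-))}]\le M_1$ for all admissible $X$.
\end{lemma}

Both lemmas are proved in Section~\ref{SEC:envelope}. They give the following
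bound.

\begin{lemma}\label{LEM:simple}
The estimate~\eqref{EQN:estimate} satisfies
$\prob(|\hat\mu-\mu|>\epsilon\mu)\le3M^n$. For $X\ge0$ the bound is $2M^n$.
\end{lemma}

\begin{proof}
If $\hat\mu<(1-\epsilon)\mu$, the sum in~\eqref{EQN:estimate} is negative at
$m=\mu/(1+\epsilon)$. If $\hat\mu>(1+\epsilon)\mu$, then
$\sum_i\psi(\theta Z_i^-)\ge0$ for some $\theta\in(0,1)$.
By~\eqref{EQN:chord}, failure therefore implies one of
\begin{equation}\label{EQN:events}
\sum_i\psi(Z_i^+)<0,\qquad \sum_i\psi(Z_i^-)\ge0,\qquad
\sum_i\psi(g(Z_i^-))\ge0.
\end{equation}
For $X\ge0$, monotonicity makes the third event unnecessary. Multiply the sums
by $-\beta$, $\alpha$ and $\alpha$, exponentiate, and apply Markov's
inequality. Since $e^{-\beta\psi}\le V$ and $e^{\alpha\psi}\le U$, the events
have probabilities at most $M^n$, $M^n$ and $M_1^n$.
\end{proof}

\subsection{The smallest chance of failure}

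Let $\rho_n$ be the infimum, over estimates using $n$ samples, of the supremum
of the failure probability over admissible $X$. Say that $\epsilon$ is
\emph{small} if $\epsilon\le\epsilon_0\min\{1,c\}$, where $\epsilon_0$ is a
sufficiently small absolute constant.

\begin{lemma}\label{LEM:upper}
(i) For small $\epsilon$, $\rho_n=O(M^n/\sqrt{1+nI})$ with an absolute
constant. (ii) For all fixed $c$ and $\epsilon$,
$\limsup_n\sqrt{2\pi nv}\,M^{-n}\rho_n\le K$.
\end{lemma}

\begin{lemma}\label{LEM:lower}
(i) For small $\epsilon$, $\rho_n=\Omega(M^n/\sqrt{1+nI})$ with an absolute
constant. (ii) For all fixed $c$ and $\epsilon$,
$\liminf_n\sqrt{2\pi nv}\,M^{-n}\rho_n\ge Ke^{-\omega I}$, with $\omega$ as
described in Theorem~\ref{THM:main}. Both bounds hold even if $X$ is required
to be nonnegative.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Part (a) is Lemma~\ref{LEM:simple}. For the rest, use
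$\rho_{t^*}\le\delta\le\rho_{t^*-1}$. For small $\epsilon$ we have $I\le1$,
by~\eqref{EQN:orders} below. Part (i) of the two lemmas then gives
$t^*I+\frac12\ln(1+t^*I)=L+O(1)$, and (b) follows.

For fixed $c$ and $\epsilon$, Lemma~\ref{LEM:lower} shows that $t^*\to\infty$
as $\delta\to0$. Part (ii) of the two lemmas gives
\[
-\omega I-o(1)\le t^*I+\tfrac12\ln t^*-L-\ln\frac K{\sqrt{2\pi v}}\le I+o(1).
\]
Thus $\ln t^*=\ln(L/I)+o(1)$. Substituting this proves (c).
\end{proof}

\section{Proof of Lemmas~\ref{LEM:envelope} and~\ref{LEM:chord}}
\label{SEC:envelope}

There are three steps.
\begin{enumerate}
\item Show that $\psi_-$ and $\psi_+$ are tangent at $x_0$ and $x_1$, and count
the roots of a cubic. (Lemma~\ref{LEM:envelope}.)
\item Locate the complex zeros of $V$. (Lemma~\ref{LEM:zeros}.)
\item Use their location to compare $\psi(\theta x)$ with $\psi(x)$, and check
that applying $g$ helps in the Chernoff bound. (Lemma~\ref{LEM:chord}.)
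\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{LEM:envelope}]
Strict convexity of $\sinh$ on $[0,\infty)$ gives $s_\alpha,s_\beta\in(0,1)$.
So $U$ and $V$ are positive definite forms evaluated at $(1-y,y)$. They are
positive, and so are their leading coefficients, which are the values of the
forms at $(-1,1)$. For a given mean, the expectation of a convex quadratic
increases with the variance. Hence $\mean[U(Z^-)]$ and $\mean[V(Z^+)]$ are
largest under the extremal laws, where they equal $M$ by~\eqref{EQN:tilt}.

In the rest of this proof, regard $U$ and $V$ as functions of $y$. Then
\begin{align*}
(\ln U)'(0)&=2(s_\beta e^{\alpha h/2}-1),&
(\ln V)'(0)&=2(s_\alpha e^{-\beta h/2}-1),\\
(\ln U)'(1)&=2(1-s_\beta e^{-\alpha h/2}),&
(\ln V)'(1)&=2(1-s_\alpha e^{\beta h/2}).
\end{align*}
Let $F=\beta\ln U+\alpha\ln V=\alpha\beta(\psi_+-\psi_-)$, so that
$F(0)=F(1)=0$. The identities
\[
e^{\pm\alpha h/2}\sinh(\beta h/2)+e^{\mp\beta h/2}\sinh(\alpha h/2)=\sinh(h/2)
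\]
give $F'(0)=F'(1)=0$, and Rolle's theorem gives a third zero of $F'$ in
$(0,1)$. Now $UVF'$ is a cubic with positive leading coefficient, so its signs
are $-,+,-,+$. Therefore $F>0$ off $\{0,1\}$.

Finally, $V'(0)<0$ and $F'(0)=0$ force $U'(0)>0$, so $a<x_0$. Likewise
$U'(1)>0$ forces $V'(1)<0$, so $b>x_1$.
\end{proof}

\begin{lemma}\label{LEM:zeros}
$V(x)$ is a positive multiple of $w^2+(b-x)^2$, where $0<w\le\sqrt8\,b$.
\end{lemma}

\begin{proof}
Put $z=e^{-\beta h/2}$. Then $V$ is proportional to
$1-2(1-s_\alpha z)y+(1-2s_\alpha z+z^2)y^2$. Its zeros in $y$ have positive
real part, and the absolute ratio of imaginary to real part is
$z\sqrt{1-s_\alpha^2}/(1-s_\alpha z)$. Passing to $x=x_0+dy$ decreases this
ratio, because $x_0>0$. Hence
\[
\frac wb\le\frac{\sqrt{1-s_\alpha^2}}{e^{\beta h/2}-1}.
\]
Apply Jensen's inequality to~\eqref{EQN:average} with the convex function
$x/(1-x)$. This gives $e^{-\beta h}\le(1-e^{-h})/h$, and so
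$e^{\beta h}\ge1+h/2$. For $h\ge2$ it follows that $w/b\le1/(\sqrt2-1)<\sqrt8$.

For $h\le2$ it gives $e^{\beta h/2}-1\ge h/(2+2\sqrt2)$. Also
$s_\alpha\ge(h/2)/\sinh(h/2)\ge e^{-h^2/24}$, so $1-s_\alpha^2\le h^2/12$. Thus
$w/b\le(2+2\sqrt2)/\sqrt{12}<\sqrt8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:chord}]
With $W(x)=w^2+(\max\{b-x,0\})^2$, inequality~\eqref{EQN:chord} reads
\[
W(\theta x)\ge W(x)^\theta\,W(g(x))^{1-\theta}.
\]
For $x>b$, the right side is $w^2$, the minimum of $W$. For $|x|\le b$, use
$b^2-x^2\ge(b-x^2/b)^2$ to get
\[
W(\theta x)=\theta W(x)+(1-\theta)(w^2+b^2-\theta x^2)
\ge\theta W(x)+(1-\theta)W(g(x)),
\]
and apply the arithmetic-geometric mean inequality.

For $x<-b$ we have $W(g(x))=w^2$. The claim becomes $f(\theta s)\ge\theta f(s)$,
where $s=|x|/w$ and $f(s)=\ln(1+(b/w+s)^2)$. Put $u=b/w+s$.
Lemma~\ref{LEM:zeros} gives $b/w\ge1/\sqrt8\ge u/(2+u^2)$, so
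\[
sf'(s)=\frac{2u(u-b/w)}{1+u^2}\le\frac{2u^2}{2+u^2}\le f(s)
\]
for all $s>0$. Thus $f(s)/s$ is nonincreasing, which completes the proof
of~\eqref{EQN:chord}.

For the second assertion, write $U(x)=u_0+u_1x+u_2x^2$ and
$\mu_-=1-\epsilon$. Then $M=u_0+u_1\mu_-+u_2k\mu_-^2$,
$\mean[(Z^-)^2]\le k\mu_-^2$, and $0\le g(x)\le|x|$. If $u_1>0$, then $b>k$
gives
\[
\mean[e^{\alpha\psi(g(Z^-))}]\le\mean[U(g(Z^-))]
\le u_0+u_1k\mu_-^2/b+u_2k\mu_-^2<M.
\]
If $u_1\le0$, then
\[
e^{\alpha\psi(g(x))}\le e^{\alpha\psi(|x|)}\le U(|x|)\le U(x).
\]
The second inequality is strict unless $|x|\in\{x_0,x_1\}$, and in that case
the first is strict. The left side is continuous and bounded, while $U$ tends
to infinity in both directions. So their difference has a positive minimum.
Now use $\mean[U(Z^-)]\le M$.
\end{proof}

\section{Proof of Lemma~\ref{LEM:upper}}

Both parts replace Markov's inequality by exponential tilting, as in Bahadur
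and Ranga Rao~\cite{br}. Let $S$ be a sum of $n$ iid copies of $Y$, and let a
tilde mean that each copy has its law reweighted in proportion to $e^{sY}$.
Then for $f\ge0$,
\begin{equation}\label{EQN:change}
\mean[f(S)]=\mean[e^{sY}]^n\,\tilde\mean[e^{-sS}f(S)].
\end{equation}

\subsection{The uniform bound}

\begin{fact}[Esseen~\cite{esseen}; see also {\cite[Chapter III]{petrov}}]
\label{FACT:esseen}
If $S$ is the sum of iid random variables $Y_1,\ldots,Y_n$, and $Y'$ is an
independent copy of $Y_1$, then with an absolute constant,
\[
\sup_x\prob(x\le S\le x+1)
=O\left(\left(n\,\mean[\min\{(Y_1-Y')^2,1\}]\right)^{-1/2}\right).
\]
\end{fact}

Let $\epsilon$ be small. All constants in this subsection are absolute. Since
$\rho_n\le3M^n$, it suffices to show that each event in~\eqref{EQN:events} has
probability $O(M^n/\sqrt{nI})$.

From~\eqref{EQN:pq}, $h=2\ln[(\sin A+\sin B)/(\sin A-\sin B)]$, so
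$h=\Theta(\epsilon\sqrt k/c)=O(\epsilon_0)$. On $[p,q]$ the function $x(1-x)$
varies by a factor $1+O(h)$. Taylor's theorem in the logit, applied to the two
expressions for $I$, shows that both $\alpha^2v/2$ and $\beta^2v/2$ equal
$(1+O(h))I$. Since $d^2p(1-p)=c^2(1-\epsilon)^2$, we obtain
\begin{equation}\label{EQN:orders}
\alpha=\tfrac12+O(h),\qquad v=(8+O(h))I,\qquad
h/d=\Theta(\epsilon/c^2),\qquad I=\Theta(\epsilon^2/c^2).
\end{equation}
Work in the coordinate $\xi=hy$. Up to $O(h)$ in each coefficient, $U$ and $V$
are then $1+\xi/2+\xi^2/8$ and $1-\xi/2+\xi^2/8$. The point $b$ has coordinate
$2+O(h)$.

\paragraph{The first two events.}
Let $(Y,Q)=(-\beta\psi,V)$ with $\xi$ the coordinate of $Z^+$, or
$(Y,Q)=(\alpha\psi,U)$ with $\xi$ the coordinate of $Z^-$. In both cases
$e^Y\le Q$. Let $v_0=\Theta(I)$ be the variance of $\xi$ under the
corresponding extremal law, and let $\gamma=1/8+O(h)$ be the leading
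coefficient of $Q$. Then
\[
\var(\xi)\le v_0,\qquad \mean[Q(\xi)]=M-\gamma(v_0-\var(\xi)).
\]
Put $G(s,s')=\min\{(Y(s)-Y(s'))^2,1\}$. The function $Y$ is monotone, its
derivative is bounded away from zero on $[-3/2,3/2]$, and
$Q(s)=\Omega(1+s^2)$. So there is a constant $\kappa\in(0,\gamma]$ with
\[
Q(s)G(s,s')\ge\kappa(s-s')^2\qquad\text{for all real $s$ and all $|s'|\le1$}.
\]
Let $M'=\mean[e^{Y(\xi)}]\le M$. Since $e^YG\ge QG-(Q-e^Y)$, for $|s'|\le1$,
\[
\mean[e^{Y(\xi)}G(\xi,s')]
\ge\kappa\var(\xi)+\gamma(v_0-\var(\xi))-(M-M')\ge\kappa v_0-(M-M').
\]

If $M-M'\ge\kappa v_0/2$, Markov's inequality gives the bound
$M^ne^{-n\kappa v_0/2}$, which is enough. Otherwise, take $s'$ to be an
independent copy $\xi'$ of $\xi$. As $\mean[\xi^2]\le h^2$, the event
$|\xi'|\le1$ has probability at least $1/2$, and $e^{Y(\xi')}=\Omega(1)$ on it.
Hence $\tilde\mean[G(\xi,\xi')]=\Omega(I)$. By~\eqref{EQN:change} and
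Fact~\ref{FACT:esseen},
\[
\prob(S\ge0)\le M^n\sum_{j\ge0}e^{-j}\,\tilde\prob(j\le S\le j+1)
=O(M^n/\sqrt{nI}).
\]

\paragraph{The third event.}
Let $\zeta$ be the coordinate of $g(Z^-)$. Since $g$ is $2$-Lipschitz,
$\var(\zeta)=O(I)$. The point $1-\epsilon$ has coordinate $hp$. Using
$\mean[g(Z^-)]\le(1-\epsilon)k/b$ and $b-k\ge d/h$,
\[
D:=hp-\mean[\zeta]\ge(1-\epsilon)\frac hd\cdot\frac{b-k}b
\ge\frac{1-\epsilon}{k+d/h}.
\]
By~\eqref{EQN:orders}, $I(k+d/h)=O(\epsilon_0)$, and so
$\min\{D,1\}=\Omega(I/\epsilon_0)$.

In the coordinate $\xi$, the function $f=e^{\alpha\psi}$ is nondecreasing. Its
derivative is $O(1)$-Lipschitz on the line and is $\Omega(1)$ on $[-1,1]$. Also
$f(hp)\le U(1-\epsilon)\le M\le1$. Therefore
\[
\mean[f(\zeta)]\le f(hp-D)+O(I)\le1-\Omega(I/\epsilon_0)+O(I)\le e^{-2I}
\]
when $\epsilon_0$ is small enough. The third event has probability at most
$M^ne^{-nI}$, and part (i) is proved.

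\subsection{The limiting constant}

Fix $c$ and $\epsilon$. The proof of part (ii) has three steps.
\begin{enumerate}
\item Bound $\mean[f(S)]$ when the summands are close to a two-point law.
(Lemma~\ref{LEM:lattice}.)
\item Randomize the threshold, so that the bound is $K$ for both tails.
\item Move $\psi$ strictly between the envelopes. Each tail then matters only
near its own extremal law, so the two tails do not add.
\end{enumerate}
The first step is a version of the chain argument familiar from Sperner's
theorem~\cite{lubell}.

\begin{lemma}\label{LEM:lattice}
Let $f\ge0$ be continuous and decay exponentially in both directions. Let $S_n$
be a sum of $n$ iid draws from a law $\nu_n$. Suppose that $\nu_n$ converges
weakly to the law with masses $1-r$ and $r$ at $\ell_0$ and $\ell_1$. Then
\[
\limsup_n\sqrt{2\pi nv}\,\mean[f(S_n)]\le\sup_x\ h\sum_{j\in\mathbb Z}f(x+jh).
\]
\end{lemma}

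\begin{proof}
Choose $\eta_n\to0$ so slowly that the $\eta_n$-neighborhoods of $\ell_0$ and
$\ell_1$ have $\nu_n$-masses tending to $1-r$ and $r$. Condition on which draws
fall outside both neighborhoods, and on their sum $s$. Let $n'$ be the number
of other draws. Conditionally, $S_n$ has the law of $T_J$, where
\[
T_j=s+\sum_{i\le j}Y_i^1+\sum_{j<i\le n'}Y_i^0.
\]
Here $Y_i^0$ and $Y_i^1$ are drawn from $\nu_n$ conditioned on the respective
neighborhoods, $J$ is binomial with parameters $n'$ and $r_n\to r$, and all are
independent. The conditional mean of $f(S_n)$ is thus at most
$\max_j\prob(J=j)\cdot\mean[\sum_jf(T_j)]$.

Every step $T_j-T_{j-1}$ is within $2\eta_n$ of $h$. The terms with $|T_j|>H$
therefore have a total that tends to zero as $H\to\infty$, uniformly for large
$n$. For fixed $H$ there are boundedly many other $T_j$, all within $o(1)$ of
an arithmetic progression with step $h$. Hence
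$\sum_jf(T_j)\le\sup_x\sum_jf(x+jh)+o(1)$, uniformly over the outcomes.

By Stirling's formula, $\max_j\prob(J=j)\sim(2\pi n'r(1-r))^{-1/2}$. For each
$\lambda<1$, the chance that $n'<\lambda n$ is exponentially small, and $f$ is
bounded. Letting $\lambda\to1$ finishes the proof.
\end{proof}

\paragraph{The threshold.}
For real $x$ and $u\in[0,1]$, let
\[
E_1(x,u)=he^{-\alpha x}\left(u+\frac1{e^{\alpha h}-1}\right),\qquad
E_2(x,u)=he^{\beta x}\left(1-u+\frac1{e^{\beta h}-1}\right).
\]
At $x^*=\ln(\beta/\alpha)$ we have
$\beta e^{-\alpha x^*}=\alpha e^{\beta x^*}=\alpha^\alpha\beta^\beta$, so
\begin{equation}\label{EQN:peak}
\beta E_1(x^*,u)+\alpha E_2(x^*,u)=K\qquad\text{for all }u.
\end{equation}
The product $E_1^\beta E_2^\alpha$ does not depend on $x$. By~\eqref{EQN:peak}
and the arithmetic-geometric mean inequality, it is always at most $K$.

Define $\tau$ by $he^{-\alpha\tau}/(e^{\alpha h}-1)=K$. Independently of the
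data, draw $R\in[\tau,\tau+h]$ with distribution function $\phi$ given on that
interval by $\phi(x)=(e^{\alpha(x-\tau)}-1)/(e^{\alpha h}-1)$. Put
$f_1(s)=e^{-\alpha s}\phi(s)$ and $f_2(s)=e^{\beta s}(1-\phi(s))$. For
$x\in[\tau,\tau+h]$,
\begin{equation}\label{EQN:sums}
h\sum_jf_1(x+jh)=E_1(x,\phi(x))=K,\qquad
h\sum_jf_2(x+jh)=E_2(x,\phi(x))\le K.
\end{equation}
The inequality follows from $E_1=K$ and $E_1^\beta E_2^\alpha\le K$. By
periodicity, both sums are at most $K$ for every $x$.

\paragraph{The estimate.}
Let $\chi=(\psi_-+\psi_+)/2$ on $[a,b]$, and extend it continuously by
constants. By Lemma~\ref{LEM:envelope}, $\chi$ is bounded and nondecreasing,
and $\psi_-<\chi<\psi_+$ off $\{x_0,x_1\}$. For $\theta_0\in(0,1)$, let
\[
\chi^*(x)=\max_{\theta_0\le\theta\le1}\chi(\theta x).
\]
This equals $\chi(x)$ for $x\ge0$, and it tends uniformly to $\chi$ as
$\theta_0\to1$. On $(-\infty,0]$ the gap $\psi_+-\chi$ is bounded away from
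zero. So we can fix $\theta_0$ such that $\chi^*<\psi_+$ off $\{x_0,x_1\}$.

Next fix $\eta\in(0,-\psi(0))$ with $M_1e^{2\alpha\eta/(1-\theta_0)}<M$, and
set
\[
\hat\mu=(1-\epsilon^2)\sup\Big\{m>0:\ \sum_{i=1}^n\chi(X_i/m)\ge R,\quad
\sum_{i=1}^n\psi(X_i/m)\ge-\eta n\Big\}.
\]
If $\hat\mu$ is too small, one of the two conditions fails at
$m=\mu/(1+\epsilon)$. If it is too large, both hold with $X_i/m=\theta Z_i^-$
for some $\theta\in(0,1)$. When $\theta\ge\theta_0$, this implies
$\sum_i\chi^*(Z_i^-)\ge R$. When $\theta<\theta_0$, it implies
by~\eqref{EQN:chord} that
\[
\sum_i\psi(Z_i^-)\ge\eta n\qquad\text{or}\qquad
\sum_i\psi(g(Z_i^-))\ge-\frac{2\eta n}{1-\theta_0}.
\]
By Markov's inequality, these two events and the event
$\sum_i\psi(Z_i^+)<-\eta n$ have probabilities exponentially smaller than
$M^n$, uniformly in $X$. What remains is
\begin{equation}\label{EQN:two}
\mean\Big[\phi\Big(\sum_i\chi^*(Z_i^-)\Big)\Big]
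+\mean\Big[1-\phi\Big(\sum_i\chi(Z_i^+)\Big)\Big].
\end{equation}

Let the admissible law of $X$ depend arbitrarily on $n$. It suffices to
bound~\eqref{EQN:two} along subsequences on which
$\mean[e^{\alpha\chi^*(Z^-)}]$ and $\mean[e^{-\beta\chi(Z^+)}]$ converge. Both
are at most $M$. If a limit is less than $M$, the corresponding term is
exponentially smaller than $M^n$, by~\eqref{EQN:change} and the boundedness of
$f_1$ and $f_2$.

Suppose the first limit is $M$. Then
$\mean[U(Z^-)-e^{\alpha\chi^*(Z^-)}]\to0$. Outside any neighborhood of
$\{x_0,x_1\}$, the nonnegative function $U-e^{\alpha\chi^*}$ is at least a
positive multiple of $1+x^2$. Since $\mean[Z^-]=1-\epsilon$, it follows that
$Z^-$ converges in distribution to its extremal law. In the same way, if the
second limit is $M$, then $Z^+$ converges to its extremal law. The two cases
exclude each other: the limit of $X/\mu$ has support
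$\{x_0,x_1\}/(1-\epsilon)$ in one and $\{x_0,x_1\}/(1+\epsilon)$ in the other.

So at most one term of~\eqref{EQN:two} matters. By~\eqref{EQN:tilt}, the tilted
law of its summands satisfies the hypothesis of Lemma~\ref{LEM:lattice}. That
lemma, \eqref{EQN:change} and~\eqref{EQN:sums} bound the term by
$(K+o(1))M^n/\sqrt{2\pi nv}$. This proves part (ii).

\section{Proof of Lemma~\ref{LEM:lower}}

The lower bound comes from testing one coin against the other. The log
likelihood ratio lies on a lattice, and a small change in the coins moves that
lattice to its worst position.

For small $u\ge0$, define $A_u$ and $B_u$ by
\[
\cot A_u=c+u,\qquad \cot B_u=c/\epsilon-u.
\]
Define $p_u,q_u,h_u,r_u,I_u,\alpha_u,\beta_u$ from these angles as in the
introduction. Take two points at distance $2\epsilon/(\sin A_u\sin B_u)$. Since
$q_u-p_u=\sin A_u\sin B_u$, they can be placed so that masses $p_u$ and $q_u$
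at the upper point give means $1-\epsilon$ and $1+\epsilon$. The standard
deviations are
\[
\epsilon(\cot B_u\mp\cot A_u)\le c(1\mp\epsilon).
\]
So both laws are admissible. For small $u$ both points are positive, because
$x_0>0$.

\begin{lemma}\label{LEM:test}
Let $J$ be binomial with parameters $n$ and $r_u$, and let $S=h_u(J-nr_u)$.
Then
\[
\rho_n\ge e^{-nI_u}\,
\mean[\min\{\beta_ue^{-\alpha_uS},\alpha_ue^{\beta_uS}\}].
\]
\end{lemma}

\begin{proof}
First carry out the construction with a slightly larger $\epsilon'$ in place
of $\epsilon$. No output is within relative error $\epsilon$ of both means.
Let $P$ and $Q$ be the two laws of the whole sample. The average of the two
failure probabilities, with weights $\beta_u$ and $\alpha_u$, is then at least
$\sum\min\{\beta_uP,\alpha_uQ\}$, the sum running over all samples.

By~\eqref{EQN:tilt}, $P$ and $Q$ have densities $e^{-nI_u-\alpha_uS}$ and
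$e^{-nI_u+\beta_uS}$ with respect to $n$ tosses of a coin with bias $r_u$. This
gives the stated bound with the parameters belonging to $\epsilon'$. It is a
finite sum, continuous in $\epsilon'$, so let $\epsilon'\downarrow\epsilon$.
\end{proof}

For part (i), take $u=0$. By~\eqref{EQN:orders}, Lemma~\ref{LEM:test} gives
$\rho_n=\Omega(M^n\prob(|S|\le2))$. The law of $S$ is unimodal on a lattice of
span $h\le1$, with a mode within $h$ of zero. So no interval of length one has
mass greater than $\prob(|S|\le2)$. By Chebyshev's inequality,
$O(\sqrt{1+nv})$ such intervals carry half of the mass. Since $v=\Theta(I)$,
part (i) follows.

For part (ii), define the function of period $h$
\[
\Gamma(x)=h\sum_{j\in\mathbb Z}
\min\{\beta e^{-\alpha(x+jh)},\alpha e^{\beta(x+jh)}\}.
\]
Let $u=u(n)\to0$. By Stirling's formula, each possible value of $S$ in a fixed
bounded interval has probability $(h+o(1))/\sqrt{2\pi nv}$. Keep only those
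values in Lemma~\ref{LEM:test}, and then let the interval grow. The result is
\begin{equation}\label{EQN:phase}
\sqrt{2\pi nv}\,e^{nI_u}\rho_n\ge\Gamma(-hnr_u)-o(1).
\end{equation}

On $[x^*,x^*+h]$ we have $\Gamma(x)=\beta E_1(x,1)+\alpha E_2(x,1)$.
By~\eqref{EQN:peak} and periodicity, this equals $K$ at both endpoints. It is a
positive combination of $e^{-\alpha x}$ and $e^{\beta x}$. Hence
$(\ln\Gamma)''$ is the variance of a random variable with values $-\alpha$ and
$\beta$, and is at most $1/4$. It follows that $\Gamma\ge Ke^{-h^2/32}$
everywhere. Taking $u=0$ in~\eqref{EQN:phase} proves the bound with
$\omega=h^2/(32I)$.

To improve this, let $\dot r$ and $\dot I$ be the derivatives of $r_u$ and
$I_u$ at $u=0$, and suppose $\dot r\ne0$. By the intermediate value theorem,
there is a nonnegative $u=u(n)\le(1+o(1))/(n|\dot r|)$ for which $nr_u+x^*/h$
is an integer. For this choice,
\[
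\Gamma(-hnr_u)=K,\qquad nI_u\le nI+|\dot I/\dot r|+o(1).
\]
So the bound holds with
\[
\omega=I^{-1}\min\{h^2/32,\ |\dot I/\dot r|\},
\]
where the second entry is omitted if $\dot r=0$.

It remains to let $\epsilon\to0$ with $c$ fixed. By~\eqref{EQN:average}
and~\eqref{EQN:I}, $r$ and $I$ are analytic functions of $(A,B)$ near $B=0$.
They are even in $B$, since changing the sign of $B$ exchanges $p$ and $q$.
Using $r-p=\frac12B\sin A+O(B^2)$ and $p(1-p)=\frac14\sin^2A+O(B)$, we get
\[
r=\sin^2(A/2)+B^2G_1(A,B),\qquad I=B^2/2+B^4G_2(A,B),
\]
with $G_1$ and $G_2$ analytic. The derivatives of $A_u$ and $B_u$ at $u=0$ are
$-\sin^2A$ and $\sin^2B$. Thus $\dot r=-\frac12\sin^3A+O(B^2)$ and
$\dot I=O(B^3)$, which gives $\omega=O(B)=O(\epsilon)$. This completes the
proof of Lemma~\ref{LEM:lower}.

\section{Summary}

For every $c$ and $\epsilon$, the best coefficient of $\ln(\delta^{-1})$ in the
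sample size of an $(\epsilon,\delta)$-ras is $I^{-1}$, the same as for telling
apart two particular coins. The estimate~\eqref{EQN:estimate} attains this
coefficient with a guarantee at every sample size and for data of either sign.
A version with a random threshold comes within one sample of the optimum once
$\epsilon$, and then $\delta$, are small enough. The proof of that last
statement does not give numerical values for how small they must be.

\begin{thebibliography}{99}

\bibitem{br}
R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
{\em Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem{catoni}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
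{\em Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem{esseen}
C.-G. Esseen.
On the concentration function of a sum of independent random variables.
{\em Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.

\bibitem{huber14}
M.~Huber.
Improving Monte Carlo randomized approximation schemes.
arXiv:1411.4074, 2014.

\bibitem{huber17}
M.~Huber.
An optimal $(\epsilon,\delta)$-approximation scheme for the mean of random
variables with bounded relative variance.
arXiv:1706.01478, 2017.

\bibitem{huber19}
M.~Huber.
Robust estimation of the mean with bounded relative standard deviation.
arXiv:1908.05386, 2019.

\bibitem{pjhuber}
P.~J. Huber.
Robust confidence limits.
{\em Z. Wahrsch. Verw. Gebiete}, 10:269--278, 1968.

\bibitem{js}
M.~Jerrum and A.~Sinclair.
Polynomial-time approximation algorithms for the Ising model.
{\em SIAM J. Comput.}, 22:1087--1116, 1993.

\bibitem{jsv}
M.~Jerrum, A.~Sinclair, and E.~Vigoda.
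A polynomial-time approximation algorithm for the permanent of a matrix with
nonnegative entries.
{\em J. ACM}, 51:671--697, 2004.

\bibitem{leev}
J.~C.~H. Lee and P.~Valiant.
Optimal sub-Gaussian mean estimation in $\mathbb R$.
arXiv:2011.08384, 2020.

\bibitem{lv}
L.~Lov\'asz and S.~Vempala.
Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm.
{\em J. Comput. Syst. Sci.}, 72:392--417, 2006.

\bibitem{lubell}
D.~Lubell.
A short proof of Sperner's lemma.
{\em J. Combin. Theory}, 1:299, 1966.

\bibitem{nishiyama}
T.~Nishiyama.
Tight lower bounds for $\alpha$-divergences under moment constraints and
relations between different $\alpha$.
arXiv preprint, 2021.

\bibitem{vpz}
B.~P.~G. van Parys and B.~Zwart.
Optimal estimators for heavy-tailed mean estimation via convex analysis.
arXiv:2606.27899, 2026.

\bibitem{petrov}
V.~V. Petrov.
{\em Sums of Independent Random Variables}.
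Springer, 1975.

\end{thebibliography}

\end{document}
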